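\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\bm w}
\newcommand{\bq}{\bm q}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DEC}{\mathrm{DEC}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{Complementary Allocation on Data-Sharing Networks:\\
The Price of Decentralized Information\\ and the Independence Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

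\begin{document}
\maketitle

\begin{abstract}
Essaidi recently studied $m$ cooperative agencies that allocate divisible complementary resources under ex-ante supplies and a known population distribution. Each agency sees one coordinate of an individual's baseline. That work shows that local information can lose a factor $\Omega(\max\{m,1/\OPT\})$ of the full-information welfare $\OPT\le1$, and repairs the loss with a clearing rule that hears from every agency. We remove the clearing rule. Agencies share their coordinates along the links of an arbitrary undirected network $G$, and each then acts alone.

For Leontief utility and \textbf{every network}, the worst-case loss of the best such policy is \textbf{exactly}
\[
1+\bigl(\alpha(G)-1\bigr)\Bigl(\frac1{\OPT}-1\Bigr)
\]
whenever $\OPT\le10^{-4}$, where $\alpha(G)$ is the independence number. At every value of $\OPT$, the loss is at least this expression, and at most the larger of $12$ and the same expression with $\alpha(G)+1$. Some restriction on $\OPT$ is necessary: as $\OPT\to1$, the fractional clique-cover number takes the place of $\alpha(G)$.

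When these two graph parameters agree, as on all perfect graphs, the formula is exact at every value of $\OPT$. It then remains the exact worst case over \textbf{all continuous, monotone, concave, supermodular utilities} with values in $[0,1]$. Consequently, for any budget of links, disjoint fully linked groups of near-equal size minimize the worst-case loss. Finally, for Leontief utility on any incomplete network, \textbf{one threshold bit} from each agency to its neighbors matches the worst-case guarantee of sharing raw coordinates, up to a constant factor.
\end{abstract}

\section{Introduction}

Agencies that serve the same people often have no common database. A housing office may exchange records with a clinic, and the clinic with a food program, while the housing office and the food program exchange nothing. When the services are complements, each must commit its resource without knowing whether the rest of the bundle will arrive.

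\citet{essaidi} introduced a model of this difficulty. An individual has baseline access $\bw\in[0,1]^m$ to $m$ resources. Agency $j$ observes $w_j$ and tops it up from a limited supply. Utility is Leontief: it equals the smallest coordinate after the top-ups. That paper treats two architectures. For isolated agencies it gives examples that lose factors of order $m$ and $1/\OPT$, but no general upper bound. For agencies that all report to one clearing rule, it shows that short threshold messages recover a constant fraction of $\OPT$.

Bilateral agreements lie between these architectures. We describe them by a graph $G$ on the agencies, and let $\DEC_G$ be the best welfare attainable when each top-up depends only on the coordinates of the agency and its neighbors. Our question is: \textbf{\emph{how much welfare does a given pattern of data-sharing guarantee?}}

Our answers are stated in terms of one function,
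\[
\Phi_k(v)=1+(k-1)\Bigl(\frac1v-1\Bigr),\qquad k\ge1,\quad 0<v\le1 .
\]
It will turn out to be the worst-case ratio $\OPT/\DEC_G$ for $k$ isolated agencies when $\OPT=v$. The task is to find the number of isolated agencies to which a network is equivalent.

\subsection{Results}

Write $\alpha$ for the independence number of $G$ and $\alpha^*\ge\alpha$ for its fractional clique-cover number. Call a utility \emph{complementary} if it is continuous, nondecreasing, concave and supermodular, with values in $[0,1]$.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Utilities} & \textbf{Networks} & \textbf{Range of $v=\OPT$} & \textbf{Worst-case $\OPT/\DEC_G$}\\
\midrule
Leontief & all & $v\le10^{-4}$ & exactly $\Phi_\alpha(v)$\\
Leontief & all & all $v$ & between $\Phi_\alpha(v)$ and $\max\{12,\Phi_{\alpha+1}(v)\}$\\
Leontief & any fixed $G$ & $v\to1$ & $\Phi_{\alpha^*-o(1)}(v)$\\
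Complementary & all & all $v$ & between $\Phi_\alpha(v)$ and $\Phi_{\alpha^*}(v)$\\
Complementary & $\alpha=\alpha^*$ & all $v$ & exactly $\Phi_\alpha(v)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The two local losses multiply, and no complementary utility does worse.}
Without links the exact ratio is $\Phi_m(\OPT)$, which has order $m/\OPT$ for $\OPT\le1/2$. Theorem~\ref{thm:general} proves this over all complementary utilities, and bounds the ratio on any network by $\Phi_{\alpha^*}$. In the policy behind it, each clique plans as if the coordinates outside it were fully supplied. The theorem also identifies a best network for every budget of links.

\paragraph{For Leontief utility, the independence number determines the loss.}
Cliques can badly understate the value of a network. In a uniformly random graph, $\alpha^*=\Omega(m/\log m)$ but $\alpha=O(\log m)$ with high probability. Our main result, Theorem~\ref{thm:main}, shows that the ratio is always within a factor $12$ of $\Phi_\alpha$, and equals $\Phi_\alpha$ when $\OPT\le10^{-4}$. This cutoff does not depend on $m$ or $G$. The proof bounds the spending of an explicit policy by a Motzkin--Straus inequality with an extra term for induced paths.

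\paragraph{Near full coverage, cliques matter again.}
As $\OPT\to1$, the worst shortfall $1-\DEC_G$ is asymptotically $\alpha^*$ times $1-\OPT$ (Theorem~\ref{thm:full}). The five-cycle, for example, is equivalent to two isolated agencies when $\OPT$ is small, and to two and a half in this limit.

\paragraph{Threshold referrals work without a clearing rule.}
For Leontief utility on an incomplete network, sending the bit $\ind\{w_j<\mu\}$ to each neighbor achieves the worst-case ratio of raw data-sharing within a constant factor. For $\OPT\le1/2$ the factor is $1+O(1/\alpha)$ (Theorem~\ref{thm:bit}).

\subsection{Positioning and scope}

The allocation model, threshold referrals and target--decoy instances come from \citet{essaidi}. The closest mathematical antecedent is an inequality of \citet{dubins}; see also \citet{burdzy}. It is equivalent to the statement that $m$ conditional expectations of one $[0,1]$-valued variable of mean $v$ have expected minimum at least $v/\Phi_m(v)$. Applied to the optimal utility, it already gives our upper bound for Leontief utility on disjoint cliques. Our lower-bound instance is their extremal ``daisy'' written as an allocation problem. Our contributions are the extension to all complementary utilities and the results for general networks.

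The value of an observation graph is a question in team theory \citep{marschak}. It has been studied for packing programs \citep{py} and for load balancing and routing \citep{irani}. \citet{grimsman} bound the loss of distributed greedy submodular maximization using $\alpha^*$, and also arrive at disjoint cliques through Tur\'an's theorem. Recent work treats the price of anarchy of networked resource allocation games \citep{singh,collins}. In those last three papers links reveal actions, and behavior is greedy or in equilibrium. Here links reveal data, and the policy is optimal.

Several proof ideas have precedents. The independence number also improves on clique covers in learning with side observations \citep{mannor}. Lemma~\ref{lem:paths} strengthens the inequality of \citet{motzkin} by the neighborhood-deletion induction of \citet{shearer}; see \citet{kelly} for other improvements of Tur\'an-type bounds. Theorem~\ref{thm:full} echoes the role of cliques in the coordination networks of \citet{chwe}.

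\paragraph{Information structure and scope.}
The network is fixed first, and the worst case is then taken over distributions and supplies. The policy may depend on all of these. Agencies cooperate, and supplies bind in expectation.

\subsection{Organization}

Section~\ref{sec:model} gives the model and reduces welfare guarantees to pointwise inequalities. Section~\ref{sec:general} treats complementary utilities. Section~\ref{sec:networks} contains the main theorem, and Section~\ref{sec:bit} the one-bit protocol. Section~\ref{sec:scope} covers computation and one-way links. The proofs are collected in Appendix~\ref{app}.

\section{Model and network semantics}\label{sec:model}

An instance consists of a Borel distribution $F$ of types $\bw\in[0,1]^m$, supplies $\bq\in\mathbb R_+^m$, and a complementary utility $u:[0,1]^m\to[0,1]$. Supermodularity means
\[
u(y\vee y')+u(y\wedge y')\ge u(y)+u(y'),
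\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Examples are the Leontief utility $\min_jy_j$, weighted geometric means (Cobb--Douglas), weighted power means with exponent at most one (CES), and averages of these.

A \emph{rule} is a measurable map $X$ with $0\le X_j(\bw)\le1-w_j$. It is \emph{feasible} if $\E X_j\le q_j$ for all $j$. Its welfare is $\SW(X)=\E\,u(\bw+X(\bw))$.

\subsection{Information benchmarks}

A \emph{network} is a simple undirected graph $G$ on $[m]$. Let $N[j]$ consist of $j$ and its neighbors. A rule is \emph{$G$-local} if each $X_j$ depends only on $(w_i)_{i\in N[j]}$. Let $\OPT$ be the supremum of welfare over feasible rules, and $\DEC_G$ the supremum over feasible $G$-local rules. For $0<v<1$ define
\[
\rho_G(v)=\sup\{\OPT/\DEC_G:\ \text{Leontief instances with }\OPT=v\},
\]
and let $\rho_G^+(v)$ be the same supremum over all complementary utilities. Type-independent randomization does not help, since averaging it out preserves loads and, by concavity, does not lower welfare.

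The independence number $\alpha$ is the largest number of pairwise unlinked agencies. The number $\alpha^*$ is the minimum of $\sum_Kz_K$ over nonnegative weights on the cliques of $G$ with
\begin{equation}\label{eq:cover}
\sum_{K\ni j}z_K=1\qquad(j\in[m]).
\end{equation}
Write $\lambda(S)=\sum_{j\in S}\lambda_j$. Subsets of cliques are cliques, so linear-programming duality shows that $\alpha^*$ is also the maximum of $\lambda([m])$ over $\lambda\ge0$ with $\lambda(K)\le1$ for every clique $K$.

\begin{remark}[Several rounds]
Suppose agencies exchange arbitrary messages about an individual for $r$ rounds along $G$. Each can learn the coordinates within distance $r$, and its action can depend on no others. The best welfare is thus $\DEC_{G^r}$, where $G^r$ links agencies at distance at most $r$. Our bounds on $\rho$ and $\rho^+$ apply to that graph.
\end{remark}

\subsection{Price certificates}

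Prices on the resources remove the distribution from the problem.

\begin{lemma}[Price certificate]\label{lem:price}
Let $\ell$ be an affine function. Suppose that for every $\lambda\in\mathbb R_+^m$ some $G$-local rule $X$, not necessarily feasible, satisfies
\begin{equation}\label{eq:cert}
u(\bw+X(\bw))-\lambda\cdot X(\bw)\ \ge\ \ell(u(Y))-\lambda\cdot(Y-\bw)
\end{equation}
for all $\bw\le Y$ in $[0,1]^m$. Then $\DEC_G\ge\ell(\OPT)$ for every $F$ and $\bq$.
\end{lemma}

We mostly use the functions
\[
\ell_{k,x}(v)=(2x-x^2)\,v-(k-1)x^2(1-v),\qquad 0<x<1 .
\]
Since $\ell_{k,x}(v)-xv=xv\,(1-x\Phi_k(v))$, we have
\begin{equation}\label{eq:tangent}
\ell_{k,x}(v)\ge xv\quad\text{whenever}\quad x\le1/\Phi_k(v).
\end{equation}

For Leontief utility it suffices to respond to sets of deficient coordinates. A \emph{set rule} specifies a top-up $\xi_j(S)\in[0,1]$ for each $S\subseteq[m]$ and $j\in S$, depending on $S$ only through $S\cap N[j]$. Its \emph{surplus} at prices $\lambda$ is
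\[
\Pi(S)=\min_{j\in S}\xi_j(S)-\sum_{j\in S}\lambda_j\xi_j(S),\qquad \Pi(\varnothing)=1 .
\]

\begin{lemma}[Reduction to sets]\label{lem:sets}
Let utility be Leontief and let $\beta,\gamma\ge0$. Suppose that for every $\lambda\in\mathbb R_+^m$ some set rule has
$\Pi(S)\ge\max\{\beta-\lambda(S),-\gamma\}$ for all $S$.
Then $\DEC_G\ge\beta\,\OPT-\gamma(1-\OPT)$.
\end{lemma}

\section{The price of local information under general complementarity}\label{sec:general}

The lower bound places the balanced family of \citet{essaidi} on an independent set, and reserves one agency of that set to make the decoy impossible to serve.

\begin{definition}[Independent target--decoy family]\label{def:family}
Let $\alpha\ge2$ and $0<v<1$. Write a maximum independent set as $J\cup\{j_0\}$ with $|J|=\alpha-1$. For each $j\in J$, a target of mass $v/(\alpha-1)$ has coordinate $j$ equal to zero. A decoy of mass $1-v$ is zero on $J\cup\{j_0\}$. All other coordinates equal one. Agencies in $J$ have supply $v/(\alpha-1)$, and the others have none.
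\end{definition}

\begin{theorem}[Complementary utilities]\label{thm:general}
For every network and every $0<v<1$,
\[
\Phi_\alpha(v)\le\rho_G(v)\le\rho_G^+(v)\le\Phi_{\alpha^*}(v).
\]
\end{theorem}

For the upper bound, each clique maximizes $\tau$ times utility minus its own cost, pretending that all other coordinates equal one. The agencies average these plans over cliques and over $\tau$, with a density in $\tau$ chosen to meet the lower bound.

Perfect graphs have $\alpha=\alpha^*$ \citep{lovasz}. They include edgeless graphs, disjoint cliques, bipartite graphs and chordal graphs. On all of these the theorem is an equality, and Leontief is a worst complementary utility.

\begin{corollary}[The best network]\label{cor:design}
Fix $m$ and a budget of links. Let $k$ be the least integer for which $k$ disjoint cliques covering $[m]$, with sizes differing by at most one, fit the budget. That network minimizes both $\rho_G(v)$ and $\rho_G^+(v)$ among networks within the budget, for every $v$. The minimum is $\Phi_k(v)$.
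\end{corollary}

\begin{proof}
By the theorem of \citet{turan}, $t$ near-equal disjoint cliques have the fewest edges among $m$-vertex graphs of independence number at most $t$. Every network within the budget therefore has $\alpha\ge k$. The stated one has $\alpha=\alpha^*=k$. Apply Theorem~\ref{thm:general}.
\end{proof}

\section{Arbitrary networks}\label{sec:networks}

From now on utility is Leontief.

\begin{theorem}[The independence-number formula]\label{thm:main}
For every network $G$:
\begin{enumerate}
\item[(a)] $\Phi_\alpha(v)\le\rho_G(v)\le\max\{12,\Phi_{\alpha+1}(v)\}$ for all $0<v<1$;
\item[(b)] $\rho_G(v)=\Phi_\alpha(v)=1+(\alpha-1)(1/v-1)$ for all $0<v\le10^{-4}$.
\end{enumerate}
In particular, $\rho_G(v)\le12\,\Phi_\alpha(v)$ for all $0<v<1$.
\end{theorem}

The proof uses a weighted graph inequality. For vertex weights $a\ge0$ and vertex sets $A,A'$, put
\begin{align*}
e(A,A')&=\sum_{i\in A}a_i\,a(A'\cap N[i]), & n(A)&=a(A)^2-e(A,A),\\
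Q(A)&=2a(A)-e(A,A), & P(A)&=\sum_{i\in A}a_i\,n(A\cap N[i]).
\end{align*}
Thus $n(A)$ is the total weight of ordered pairs of distinct unlinked vertices in $A$, and $P(A)$ is the total weight of ordered induced three-vertex paths in $A$. Write $\alpha(A)$ for the independence number of the subgraph induced by $A$. The Motzkin--Straus inequality is equivalent to $Q(A)\le\alpha(A)$.

\begin{lemma}[Motzkin--Straus with induced paths]\label{lem:paths}
Let $L\subseteq R\subseteq[m]$ and $D>0$. If $a(R\cap N[i])\le D$ for every $i\in L$, then
\[
Q(R)+\frac{P(L)}{3D}\le\alpha(R).
\]
\end{lemma}

To see why paths appear, rescale prices to $a=\lambda/x$ and let an agency that sees deficits $T$ supply $x\,(2-a(T))_+$. Motzkin--Straus bounds the total cost by $\alpha x^2$. However, an agency that sees two unlinked deficits cuts back more than those two agencies do, and their top-ups are then wasted. We correct this by adding a term proportional to $n(T)$. The cost of the correction counts induced paths, and Lemma~\ref{lem:paths} pays for it. This gives (a). For (b), we arrange that whenever the cost exceeds $(\alpha-1)x^2$, the individual receives enough utility to cover the excess.

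When $\alpha<\alpha^*$, the identity in (b) cannot extend to all $v$.

\begin{theorem}[Near full coverage]\label{thm:full}
For every network $G$,
\[
\lim_{v\uparrow1}\frac{\rho_G(v)-1}{1/v-1}=\alpha^*-1 .
\]
\end{theorem}

In this limit, a refusal to serve must be justified by the resources that the refusing agencies save together. On a minimal deficiency set that triggers a refusal, those agencies form a clique. If every clique is cheap, no refusal can be justified.

\section{One-threshold referrals between neighbors}\label{sec:bit}

The lower bound above holds even when links carry raw coordinates. The referral bit of \citet{essaidi} nearly attains it.

\begin{theorem}[One bit to each neighbor]\label{thm:bit}
Consider a Leontief instance with $\OPT=v\in(0,1)$ on a network $G$. Let
\[
M=\max\{12,\Phi_{\alpha+1}(v)\},\qquad \mu=\frac{2}{M+2/v}.
\]
There is a feasible deterministic rule $X$, with each $X_j$ depending only on the bits $\ind\{w_i<\mu\}$ for $i\in N[j]$, such that
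\[
\frac{\OPT}{\SW(X)}\le M\Bigl(1+\frac2{vM}\Bigr)^2 .
\]
If $G$ is not complete, the right side is at most $60\,\rho_G(v)$. If also $v\le1/2$, it is at most $(1+O(1/\alpha))\rho_G(v)$, with an absolute implied constant.
\end{theorem}

This compares worst cases. On a particular instance, raw coordinates may be worth much more than one bit.

\section{Computation, one-way links, and scope}\label{sec:scope}

For a Leontief instance with $s$ listed types, $\DEC_G$ is a linear program with $O(ms)$ variables and constraints. It has one top-up variable for each agency and view, and one utility variable for each type. A rule meeting Theorem~\ref{thm:main} can therefore be found in polynomial time. Evaluating the guarantee is NP-hard, since $\rho_G(10^{-4})$ determines $\alpha$.

Up to constants, the answer is the same when access to records is not mutual.

\begin{proposition}[One-way links]\label{prop:directed}
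Let each agency $j$ observe an arbitrary set $N[j]\ni j$ of coordinates, with $N[j]\ne[m]$ for some $j$. Let $\alpha$ be the largest number of agencies none of which observes another. For $0<v<1$, the worst-case Leontief ratio at $\OPT=v$ lies between
\[
\Phi_{\max\{\alpha,2\}}(v)\qquad\text{and}\qquad\max\{4,\,16\alpha(1/v-1)\}.
\]
\end{proposition}

The results leave three matters open.
\begin{itemize}
\item \textbf{Intermediate welfare.} When $\alpha<\alpha^*$, we do not determine $\rho_G(v)$ exactly for $10^{-4}<v<1$. The constants $10^{-4}$ and $12$ are not optimized.
\item \textbf{Other utilities.} When $\alpha<\alpha^*$, our only upper bound on $\rho_G^+$ is $\Phi_{\alpha^*}$.
\item \textbf{Tailored networks.} Corollary~\ref{cor:design} concerns a network chosen before the instance. Links chosen for a known population may do better.
\end{itemize}

\section{Conclusion}

For Leontief allocation with small $\OPT$, a data-sharing network has exactly the worst-case loss of its largest set of mutually unlinked agencies. The same holds within a constant factor at every welfare level, and on an incomplete network a threshold bit suffices to reach that order. On perfect networks the formula is exact throughout and covers all complementary utilities. A planner who must choose a limited number of agreements before knowing the population can do no better, in the worst case, than to form near-equal groups that share records internally.

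\paragraph{Generative AI use.} An AI system produced this paper. The proofs have not been refereed or machine-checked.

\appendix
\section{Proofs}\label{app}

If $G$ is complete, then $\DEC_G=\OPT$ and $\alpha=\alpha^*=1$, so Theorems~\ref{thm:general}, \ref{thm:main} and~\ref{thm:full} hold trivially. Their proofs assume $\alpha\ge2$.

\subsection{Price certificates}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Fix $F$ and let $\psi(\bq)$ be the value of $\DEC_G$ at supplies $\bq$. Averages of $G$-local rules are $G$-local, so $\psi$ is concave. It is also bounded and nondecreasing. For $\eps>0$ it therefore has a supergradient $\lambda\ge0$ at the interior point $\bq+\eps\ind$.

Let $X$ satisfy \eqref{eq:cert} for this $\lambda$, and let $X^\star$ be any feasible rule. Using $Y=\bw+X^\star(\bw)$,
\[
\psi(\bq+\eps\ind)\ge\psi(\E X)-\lambda\cdot\E X+\lambda\cdot\bq
\ge\E\bigl[u(\bw+X)-\lambda\cdot X+\lambda\cdot X^\star\bigr]
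\ge\ell(\SW(X^\star)).
\]
Hence $\psi(\bq+\eps\ind)\ge\ell(\OPT)$.

A $G$-local rule feasible for $\bq+\eps\ind$ becomes feasible for $\bq$ when its $j$th coordinate is multiplied by $q_j/(q_j+\eps)$. This changes each coordinate by at most $\eps$ in expectation. Since $u$ is bounded and uniformly continuous, $\psi(\bq+\eps\ind)\to\psi(\bq)$ as $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Given $\lambda$ and its set rule, let $S_t=\{j:w_j<t\}$ and $X_j(\bw)=\int_{w_j}^1\xi_j(S_t)\,dt$. This is a $G$-local rule. With the convention $\xi_j(S)=1$ for $j\notin S$, we have $w_j+X_j=\int_0^1\xi_j(S_t)\,dt$. A minimum of integrals is at least the integral of the minimum, so
\[
\min_j(w_j+X_j)-\lambda\cdot X\ge\int_0^1\Pi(S_t)\,dt .
\]
Let $Y\ge\bw$ and $s=\min_jY_j$. Use $\Pi(S_t)\ge\beta-\lambda(S_t)$ for $t\le s$, and $\Pi(S_t)\ge-\gamma$ for $t>s$. Since
\[
\int_0^s\lambda(S_t)\,dt=\sum_j\lambda_j(s-w_j)_+\le\lambda\cdot(Y-\bw),
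\]
we obtain \eqref{eq:cert} with $\ell(s)=\beta s-\gamma(1-s)$.
\end{proof}

\subsection{General complementarity}

We use the rearrangement inequality of \citet{lorentz} and \citet{tchen}. If $u$ is continuous and supermodular, and $A$ is a random vector in $[0,1]^m$ with marginal quantile functions $A_j^*$, then
\[
\E u(A)\le\int_0^1u\bigl(A_1^*(s),\dots,A_m^*(s)\bigr)\,ds .
\]
Fix clique weights $z_K$ satisfying \eqref{eq:cover} with total $\alpha^*$.

\begin{lemma}\label{lem:average}
For each clique $K$, let $y^K\in[0,1]^m$ equal one outside $K$. Put $\bar y_j=\sum_{K\ni j}z_Ky_j^K$. Then for every complementary $u$ and every $Z\in[0,1]^m$,
\[
u(\bar y)\ge u(Z)-\sum_Kz_K\bigl[u(y^K\vee Z)-u(y^K)\bigr].
\]
\end{lemma}

\begin{proof}
Draw $K$ with probability $z_K/\alpha^*$ and let $A=y^K\wedge Z$. Then $A_j\le Z_j$, with equality on the event $j\notin K$, which has probability $1-1/\alpha^*$. Thus $A^*(s)=Z$ for $s>1/\alpha^*$, and
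\[
\alpha^*\int_0^{1/\alpha^*}A_j^*(s)\,ds=\sum_{K\ni j}z_K\min\{y_j^K,Z_j\}\le\bar y_j .
\]
Rearrangement, Jensen's inequality and monotonicity give
\[
\sum_Kz_Ku(y^K\wedge Z)\le u(\bar y)+(\alpha^*-1)u(Z).
\]
Now substitute $u(y^K\wedge Z)\ge u(Z)+u(y^K)-u(y^K\vee Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Lower bound.} In Definition~\ref{def:family} the decoy has utility zero, because $j_0$ has no supply. All targets can be served in full, so $\OPT=v$. An agency $j\in J$ has the same view of its target and of the decoy. Its top-up on that view is therefore at most
\[
\frac{v/(\alpha-1)}{v/(\alpha-1)+1-v}=\frac1{\Phi_\alpha(v)} .
\]
Hence $\DEC_G\le v/\Phi_\alpha(v)$.

\emph{The rule for the upper bound.} We may assume $u(\ind)=1$. Dividing $u$ by $u(\ind)$ preserves the ratio and does not decrease $\OPT$, and $\Phi_{\alpha^*}$ is decreasing. Fix $\lambda\ge0$ and $0<x<1$, and put
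\[
\beta=2x-x^2,\qquad \omega(\tau)=\frac{1-\beta}{(1-\tau)^2}=\Bigl(\frac{1-x}{1-\tau}\Bigr)^2 .
\]
Direct integration gives
\begin{equation}\label{eq:omega}
\int_0^\beta\omega=\beta,\qquad \int_0^\beta(1-\omega)_+=\int_0^x(1-\omega)=x^2 .
\end{equation}

For a clique $K$, let $\mathcal Y_K(\bw)$ be the set of $y\in[0,1]^m$ with $y_j\ge w_j$ on $K$ and $y_j=1$ outside $K$. Define
\[
V_K(\tau)=\max_{y\in\mathcal Y_K(\bw)}\Bigl\{\tau u(y)-\sum_{j\in K}\lambda_j(y_j-w_j)\Bigr\}.
\]
By supermodularity, the maximizers form a compact set closed under $\vee$. Let $y^K(\tau)$ be the greatest one. By the maximum theorem its coordinates are upper semicontinuous in $(\tau,\bw)$, and hence measurable. It depends only on the coordinates of $\bw$ in $K$. With $\bar y(\tau)$ as in Lemma~\ref{lem:average},
\[
X(\bw)=\int_0^\beta\bigl(\bar y(\tau)-\bw\bigr)\,\omega(\tau)\,d\tau
\]
is therefore a $G$-local rule.

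\emph{Its surplus.} Each $V_K$ is a maximum of affine functions of $\tau$ with slopes in $[0,1]$. It is thus convex and Lipschitz, with $V_K'=u(y^K)$ almost everywhere. Put $V=\sum_Kz_KV_K$. Then $V(0)=0$ and $\lambda\cdot(\bar y-\bw)=\tau V'-V$ almost everywhere. Concavity and $u\ge0$ give
\begin{equation}\label{eq:surplus}
u(\bw+X)-\lambda\cdot X\ge\int_0^\beta\bigl[u(\bar y)-\tau V'+V\bigr]\omega
=\int_0^\beta\bigl[u(\bar y)-V'\bigr]\omega+V(\beta).
\end{equation}
The equality holds because $((1-\tau)V'+V)\,\omega$ is the derivative of $(1-\beta)V/(1-\tau)$.

\emph{Comparison with $Y$.} Fix $Y\ge\bw$ and put $h=1-u(Y)$. Maximize the same objectives over the smaller sets $\mathcal Y_K(Y)$. Denote the values and greatest maximizers by $\tilde V_K$ and $\tilde y^K$, and put $\tilde V=\sum_Kz_K\tilde V_K$. Then
\[
\tilde V\le V,\qquad \tilde V(0)=-\lambda\cdot(Y-\bw).
\]
We have $y^K\wedge\tilde y^K\in\mathcal Y_K(\bw)$ and $y^K\vee\tilde y^K\in\mathcal Y_K(Y)$. By supermodularity, the latter point is again a maximizer over $\mathcal Y_K(Y)$, as in \citet{topkis}. Hence $\tilde y^K\ge y^K\vee Y$. Define
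\[
\Delta(\tau)=\sum_Kz_K\bigl(1-u(\tilde y^K(\tau))\bigr)\in[0,\alpha^*h],
\]
so that $\tilde V'=\alpha^*-\Delta$ almost everywhere. Lemma~\ref{lem:average} with $Z=Y$ and with $Z=\ind$ gives, respectively,
\[
u(\bar y)-V'\ge1-h-\alpha^*+\Delta,\qquad u(\bar y)-V'\ge1-\alpha^* .
\]
Thus $u(\bar y)-V'\ge1-\alpha^*+(\Delta-h)_+$. Also,
\[
V(\beta)\ge\tilde V(\beta)=-\lambda\cdot(Y-\bw)+\alpha^*\beta-\int_0^\beta\Delta .
\]
Insert both bounds in \eqref{eq:surplus}. Using $\Delta\le h+(\Delta-h)_+$ and \eqref{eq:omega},
\begin{align*}
u(\bw+X)-\lambda\cdot X+\lambda\cdot(Y-\bw)
&\ge\beta(1-h)-\int_0^\beta(1-\omega)(\Delta-h)_+\\
&\ge\beta(1-h)-(\alpha^*-1)h\,x^2\\
&=\ell_{\alpha^*,x}(u(Y)).
\end{align*}
By Lemma~\ref{lem:price} and \eqref{eq:tangent}, $\DEC_G\ge x\,\OPT$ for every $x<1/\Phi_{\alpha^*}(\OPT)$. This proves the upper bound.
\end{proof}

\subsection{Arbitrary networks}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
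Induct on $|R|$; the case $a(R)=0$ is trivial. For $j\in R$ put $T_j=R\cap N[j]$ and $d_j=a(T_j)$. Then
\[
Q(R)-Q(R\setminus T_j)=2d_j-d_j^2+n(T_j)-2e(T_j,R\setminus T_j).
\]
Both $\sum_{j\in R}a_jn(T_j)$ and $\sum_{j\in R}a_je(T_j,R\setminus T_j)$ equal $P(R)$. The first counts ordered induced paths by their middle vertex, and the second by their first vertex. Since $2d-d^2\le1$,
\[
\sum_{j\in R}a_j\bigl[Q(R)-Q(R\setminus T_j)\bigr]\le a(R)-P(R).
\]
A path in $L$ meets $T_j$ only if $j$ lies in the closed neighborhood of one of its three vertices. Such $j$ have total weight at most $3D$, so
\[
\sum_{j\in R}a_j\bigl[P(L)-P(L\setminus T_j)\bigr]\le3D\,P(L)\le3D\,P(R).
\]
Hence, for some $j$, deleting $T_j$ from $R$ and $L$ lowers $Q(R)+P(L)/(3D)$ by at most one. The degree hypothesis is preserved, and $\alpha(R\setminus T_j)\le\alpha(R)-1$. The induction hypothesis finishes the proof.
\end{proof}

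\paragraph{Setup for Theorem~\ref{thm:main}.}
The lower bounds are in Theorem~\ref{thm:general}. The final assertion follows from (a), since $\Phi_{\alpha+1}\le2\Phi_\alpha$ for $\alpha\ge2$.

For the upper bounds, fix $\lambda\ge0$ and $x$, and put $a=\lambda/x$. We use set rules $\xi_j(S)=x\,f(S\cap N[j])$ for a function $f$ on vertex sets. For fixed $S$, write
\[
f_i=f(S\cap N[i]),\qquad C_A=\sum_{i\in A}a_if_i\quad(A\subseteq S).
\]
The cost at $S$ is $x^2C_S$. By Lemma~\ref{lem:sets}, $\DEC_G\ge\ell_{k,x}(\OPT)$ follows once we show, for all $S$ and $j\in S$,
\begin{align}
f_j&\ge2-a(S)+x(C_S-1),\label{eq:T}\\
f_j&\ge x\bigl(C_S-(k-1)\bigr).\label{eq:D}
\end{align}
In both parts we fix $S$ and $j\in S$, and abbreviate
\[
T=S\cap N[j],\qquad d=a(T),\qquad n=n(T)=\sum_{i\in T}a_i\,a(T\setminus N[i]).
\]
We also use, for any $A'\subseteq A$,
\begin{equation}\label{eq:n}
0\le n(A)-n(A')\le2a(A)\,a(A\setminus A').
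\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We verify \eqref{eq:T} and \eqref{eq:D} for $k=\alpha+1$ and every $0<x\le1/12$. The claim then follows from \eqref{eq:tangent} with $1/x=\max\{12,\Phi_{\alpha+1}(v)\}$. Let
\[
g(A)=2-a(A)+\frac{n(A)}9,\qquad
f(A)=\begin{cases}g(A)_+,&a(A)\le3,\\0,&a(A)>3.\end{cases}
\]
If $A'\subseteq A$ and $a(A)\le3$, then \eqref{eq:n} gives
\[
g(A)\le g(A')\le g(A)+a(A\setminus A').
\]
So $f$ is nonincreasing under inclusion, and $0\le f\le2$.

Let $R=\{i\in S:f_i>0\}$. Every $i\in R$ has $a(S\cap N[i])\le3$. Lemma~\ref{lem:paths} with $L=R$ and $D=3$ yields
\[
C_S\le\sum_{i\in R}a_i\,g(R\cap N[i])=Q(R)+P(R)/9\le\alpha .
\]
This proves \eqref{eq:D}.

Since $xC_{S\setminus T}\le a(S\setminus T)$, for \eqref{eq:T} it suffices to show
\[
f_j\ge2-d+x(C_T-1).
\]
If $d>3$, the right side is at most $2-d+2xd<0$. If $d\le3$, each $i\in T$ has $f_i\le f(T\cap N[i])\le f_j+a(T\setminus N[i])$. Using $d(2-d)\le1$,
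\[
C_T\le d\,f_j+n\le1+\tfrac43n .
\]
The right side is then at most $2-d+\frac43xn\le g(T)\le f_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $k=\alpha$ and $x=1/\Phi_\alpha(v)$. Since $v\le10^{-4}$,
\begin{equation}\label{eq:x}
x\le\frac1{9999\,(\alpha-1)} .
\end{equation}
By \eqref{eq:tangent} it suffices to verify \eqref{eq:T} and \eqref{eq:D}. Define
\[
b(A)=\frac{n(A)}{\max\{a(A),4\}^3},\qquad f(A)=(2-a(A))_++\frac{b(A)}{10}.
\]
For $A'\subseteq A$, the bound $n(A)\le a(A)^2$ and \eqref{eq:n} give
\begin{equation}\label{eq:b}
b(A)\le\frac1{\max\{a(A),4\}},\qquad b(A)\le b(A')+\frac{a(A\setminus A')}8 .
\end{equation}
In particular $0\le f\le3$, so $xf\le1$. For $i\in S$ and $A\subseteq S$, put
\[
d_i=a(S\cap N[i]),\quad p_i=(2-d_i)_+,\quad \partial A=e(A,S\setminus A),\quad B(A)=\sum_{i\in A}a_i\,b(A\cap N[i]).
\]
By \eqref{eq:b} and the definition of $b$,
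\begin{equation}\label{eq:CA}
C_A\le\sum_{i\in A}a_ip_i+\frac{B(A)}{10}+\frac{\partial A}{80},\qquad B(A)\le\frac{P(A)}{64}.
\end{equation}
For $i\in T$ we have $p_i\le p_j+a(T\setminus N[i])$. Also $P(T)\le dn$. Therefore
\begin{equation}\label{eq:CT}
C_T\le d\,p_j+\Bigl(1+\frac d{640}\Bigr)n+\frac{\partial T}{80}.
\end{equation}

\emph{Step 1: inequality \eqref{eq:T}.}
If $a(S)\ge3$, its right side is at most $2-(1-3x)a(S)\le0$. Otherwise put $s=a(S\setminus T)$. Then $d<3$, $\partial T\le3s$, $C_{S\setminus T}\le3s$ and $dp_j\le1$. So \eqref{eq:CT} gives $C_S\le1+2n+4s$. By \eqref{eq:x}, the right side of \eqref{eq:T} is at most
\[
2-d-s+x(2n+4s)\le p_j+n/640=f_j .
\]

\emph{Step 2: a cost bound with slack.}
Let $L=\{i\in S:d_i<2\}$ and $H=S\setminus L$. For $H'\subseteq H$ define
\[
\sigma(H')=\sum_{i\in H'}\frac{a_i}{D_i},\qquad\text{where } D_i=\max\{a(H'\cap N[i]),4\}.
\]
We claim that for all $L'\subseteq L$ and $H'\subseteq H$,
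\begin{equation}\label{eq:slack}
C_{L'}+\tfrac14\partial L'+\sigma(H')\le\alpha(L'\cup H'),\qquad C_{H'}\le\tfrac1{10}\sigma(H').
\end{equation}
The second inequality follows from \eqref{eq:b}, since $p_i=0$ on $H$.

For the first, use new weights $a'_i=a_i$ on $L'$ and $a'_i=a_i/D_i$ on $H'$. Write $e'$ and $Q'$ for the corresponding quantities. Then
\[
Q'(L')=\sum_{i\in L'}a_ip_i+\partial L',\qquad 2e'(L',H')\le\tfrac12\partial L' .
\]
The inequality $1/(D_iD_l)\le(D_i^{-2}+D_l^{-2})/2$ and symmetry give
\[
e'(H',H')\le\sum_{i\in H'}\frac{a_i\,a(H'\cap N[i])}{D_i^2}\le\sigma(H'),
\]
so $Q'(H')\ge\sigma(H')$. Now $Q'(L'\cup H')=Q'(L')+Q'(H')-2e'(L',H')$. Apply Lemma~\ref{lem:paths} to $L'\subseteq L'\cup H'$ with weights $a'$ and $D=2$:
\[
\alpha(L'\cup H')\ge\sum_{i\in L'}a_ip_i+\tfrac12\partial L'+\sigma(H')+\tfrac16P(L').
\]
Together with \eqref{eq:CA}, this proves \eqref{eq:slack}. Taking $L'=L$ and $H'=H$ shows that $C_S\le\alpha$.

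\emph{Step 3: inequality \eqref{eq:D}.} Put $W=a(H)$. There are three cases.

\emph{Case 1: $W\ge8$.} Take $H'=H$ and put $\delta_i=a(H\cap N[i])$, so that $D_i=\max\{\delta_i,4\}\le W$. The numbers $t_i=1/D_i-1/W$ are nonnegative, and $\sum_{i\in H}a_it_i=\sigma(H)-1$.

Every $i\in H$ has $t_i\ge(W-\delta_i)/W^2$. Indeed, if $D_i\le W/2$ then $t_i\ge1/W$. Otherwise $D_i=\delta_i$ and $t_i=(W-\delta_i)/(W\delta_i)$. Summing with weights $a_i$ gives
\[
n(H)/W^2\le\sigma(H)-1 .
\]
If $D_i\le W/2$, then $b(H\cap N[i])\le1/D_i\le2t_i$. Otherwise $b(H\cap N[i])\le8n(H)/W^3$. Hence
\[
B(H)\le2(\sigma(H)-1)+8n(H)/W^2\le10(\sigma(H)-1).
\]
Since $\partial H=\partial L$, \eqref{eq:CA} gives $C_H\le\sigma(H)-1+\partial L/80$. By \eqref{eq:slack}, $C_S\le\alpha-1$, and \eqref{eq:D} holds.

\emph{Case 2: $W<8$ and $d\le9$.} Take $L'=L\setminus T$ and $H'=H\setminus T$. Their union avoids $N[j]$, so $\alpha(L'\cup H')\le\alpha-1$. All $D_i$ are at most $8$, and therefore
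\[
\partial T\le\partial L'+d\,a(H')\le\partial L'+72\,\sigma(H').
\]
By \eqref{eq:slack},
\[
C_{L'}+C_{H'}+\frac{\partial T}{80}\le C_{L'}+\frac{\partial L'}{80}+\sigma(H')\le\alpha-1 .
\]
With \eqref{eq:CT} this gives $C_S-(\alpha-1)\le9p_j+1.02\,n$. On the other hand, $f_j\ge p_j+n/7290$. So \eqref{eq:D} follows from \eqref{eq:x}.

\emph{Case 3: $W<8$ and $d>9$.} We have $a(T\cap L)\ge d-8$, and each $i\in T\cap L$ has $a(T\setminus N[i])\ge d-2$. Thus $n\ge(d-8)(d-2)\ge7d^2/81$, and $f_j\ge7/(810\,d)$.

The closed neighborhoods of a maximal independent subset of $L$ cover $L$, so $a(L)\le2\alpha$. Hence $d\le2\alpha+8\le12(\alpha-1)$. By \eqref{eq:x} and $C_S\le\alpha$,
\[
f_j\ge\frac7{9720\,(\alpha-1)}\ge x\ge x\bigl(C_S-(\alpha-1)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Theorem~\ref{thm:general} gives the upper bound. Fix $1<k<\alpha^*$. We show that $\rho_G(v)\ge\Phi_k(v)$ for all $v$ close enough to one. By the dual description of $\alpha^*$, there is $\lambda\ge0$ with $\lambda([m])>k$ and $\lambda(K)<1$ for every clique $K$.

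First, no set rule has $\Pi(S)\ge1-\min\{\lambda(S),k\}$ for all $S$. Suppose one does, and put $\eta_j=1-\xi_j$. For nonempty $S$, the inequality $\Pi(S)\ge1-\lambda(S)$ says
\[
\max_{j\in S}\eta_j(S)\le\sum_{j\in S}\lambda_j\eta_j(S).
\]
If some $\eta_j(S)$ is positive, choose such an $S$ minimal under inclusion. Since $\eta_j(S)=\eta_j(S\cap N[j])$, every $j$ with $\eta_j(S)>0$ has $S\subseteq N[j]$. These $j$ form a clique, whose total price is less than one. This contradicts the display. Hence $\xi\equiv1$. But then $\Pi([m])=1-\lambda([m])<1-k$, again a contradiction.

Set rules form a compact convex set, on which each $\Pi(S)$ is continuous and concave. By the minimax theorem, some distribution $\pi$ on sets satisfies
\[
\max_\xi\E_\pi\Pi(S)<1-\E_\pi\min\{\lambda(S),k\}.
\]
Draw $S$ from $\pi$, and let $\bw$ be zero on $S$ and one elsewhere. Put
\[
q_j=\pi\{S:j\in S,\ \lambda(S)\le k\},\qquad \delta=\pi\{S:\lambda(S)>k\}.
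\]
Serving every $S$ with $\lambda(S)\le k$ shows that $1-\OPT\le\delta$. On these types a $G$-local rule is a set rule, so
\[
\DEC_G\le\max_\xi\E_\pi\Pi(S)+\lambda\cdot\bq<1-k\delta\le1-k(1-\OPT).
\]
Here $\OPT<1$. Otherwise the local rule that fills every deficit would be feasible, giving $\DEC_G=1$.

Now multiply all masses and supplies by $t\in(0,1]$, and put the remaining mass on the all-ones type. That type receives no top-up, so the feasible rules are unchanged. Both $1-\OPT$ and $1-\DEC_G$ are multiplied by $t$. For every $v<1$ close enough to one, we obtain
\[
\rho_G(v)\ge\frac v{1-k(1-v)}=1+\frac{(k-1)(1-v)}{1-k(1-v)}\ge\Phi_k(v).\qedhere
\]
\end{proof}

\subsection{One-threshold referrals}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Put $x=\mu/2$, so that $x\le1/12$ and $\mu<v$. Let $S=\{j:w_j<\mu\}$. Given a set rule with values in $[0,\mu]$, let agency $j$ supply $\xi_j(S)$ if $j\in S$, and nothing otherwise. The pointwise bounds hold because $2\mu\le1$. Utility is at least $\min_{j\in S}\xi_j(S)$, where in this proof the empty minimum and $\Pi(\varnothing)$ are read as $\mu$.

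Maximizing the expectation of this minimum subject to the supplies is a finite linear program. By duality its value is
\[
\min_{\lambda\ge0}\Bigl\{\lambda\cdot\bq+\max_\xi\E\,\Pi(S)\Bigr\}.
\]
Fix $\lambda$ and write $\ell=\ell_{\alpha+1,x}$. The set rule from the proof of Theorem~\ref{thm:main}(a) has values at most $2x=\mu$, and its verification did not use $\alpha\ge2$. For every $S$, including the empty set, and every $s\in[0,1]$, it satisfies
\[
\Pi(S)\ge\max\{2x-x^2-\lambda(S),\,-\alpha x^2\}\ge\ell(s)-s\lambda(S).
\]
Multiplying that rule by $1-\mu$ gives surplus at least $(1-\mu)(\ell(s)-s\lambda(S))$.

Let $X^\star$ be any feasible rule, with realized utility $u^\star$, and take $s=(u^\star-\mu)_+/(1-\mu)$. For $j\in S$ we have $X_j^\star\ge(1-\mu)s$. Hence $\lambda\cdot\bq\ge(1-\mu)\E[s\lambda(S)]$, and the program has value at least $(1-\mu)\ell(\E s)$. The function $\ell$ is increasing. Letting $\SW(X^\star)\to v$, the value is at least $(1-\mu)\ell(v')$, where $v'=(v-\mu)/(1-\mu)$.

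Since $v/x=vM+2$,
\[
(1/x-1)(v-\mu)\ge vM-v\ge\alpha(1-v).
\]
This says that $1/x\ge\Phi_{\alpha+1}(v')$. By \eqref{eq:tangent}, the value is at least $x(v-\mu)=vMx^2$, which is the stated bound.

Finally, let $\alpha\ge2$. Then $vM\ge\max\{12v,2-v\}\ge24/13$, so $(1+2/(vM))^2<5$. Also $M\le12\,\Phi_\alpha(v)\le12\,\rho_G(v)$. This gives the factor $60$. If $v\le1/2$ and $\alpha\ge11$, then
\[
M=\Phi_{\alpha+1}(v)\le\frac{\alpha}{\alpha-1}\,\rho_G(v),\qquad vM\ge\frac\alpha2 .
\]
The factor is then at most $\frac\alpha{\alpha-1}(1+4/\alpha)^2=1+O(1/\alpha)$. Smaller $\alpha$ are covered by the factor $60$.
\end{proof}

\subsection{One-way links}

\begin{proof}[Proof of Proposition~\ref{prop:directed}]
For $\alpha\ge2$, Definition~\ref{def:family} gives the lower bound as before. For $\alpha=1$, use the same construction with a single target: take $J=\{j\}$ and $j_0\notin N[j]$.

The proofs of Lemmas~\ref{lem:price} and~\ref{lem:sets} do not use symmetry of the links. For $0<x\le1/2$, take
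\[
\xi_j(S)=x\,\ind\{\lambda(S\cap N[j])\le2x\}.
\]
Let $R$ be the set of agencies that serve at $S$. Work in the underlying undirected graph with weights $a=\lambda/(4x)$. Each link is observed from at least one end, so
\[
e(R,R)\le2\sum_{j\in R}a_j\,a(R\cap N[j])\le a(R),
\]
where $N[j]$ still denotes the set that $j$ observes. Lemma~\ref{lem:paths} with $L=\varnothing$ gives $a(R)\le Q(R)\le\alpha$. Hence $\Pi(S)\ge-4\alpha x^2$.

If $\lambda(S)\le2x$, every agency in $S$ serves and $\Pi(S)\ge x-\lambda(S)$. Otherwise $\Pi(S)\ge-x\lambda(S)\ge x-\lambda(S)$. By Lemma~\ref{lem:sets}, the best decentralized welfare is at least $xv-4\alpha x^2(1-v)$. For $x=\min\{1/2,\,v/(8\alpha(1-v))\}$ this is at least $xv/2$, which proves the upper bound.
\end{proof}

\end{document}
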